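\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled]{algorithm2e}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem*{problem}{Problem}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\dist}{dist}
\newcommand{\des}{\mathrm{des}}
\newcommand{\X}{\mathcal X}
\newcommand{\Err}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\title{\bf Adaptive Incentive Design with Arbitrarily Slow Regret\\ and Sharp Type Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner who steers strategic agents with incentives pays for learning their types, because informative responses lie away from the desired profile. In the measurement-noise model of Vasileiou, Zhang and Zhang, the best known almost-sure guarantee is regret $R_t=O(t^\gamma\log t)$ with squared estimation error $\Err_t=O(t^{-\gamma})$, for $\gamma\in[\frac12,1)$. We keep their least-squares estimator and change the incentive policy. The regret can then be made to diverge as slowly as desired, while
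$\limsup_t R_t\Err_t/(2\log\log R_t)=\kappa^*$ almost surely. Here $\kappa^*$ is the value of an optimal design problem, and no policy whose probing is independent of the noise has a smaller constant. For policies that react to the noise, we prove a dichotomy. Decoupled agents admit bounded regret together with the optimal error $O(t^{-1}\log\log t)$. In coupled games with Gaussian noise, bounded regret rules out consistency, and our trade-off at polynomial regret is optimal among all policies up to the iterated logarithm.
\end{abstract}

\section{Introduction}

Prices, tolls and subsidies let a planner influence agents whose actions it cannot dictate. Control theory has long treated such incentives as feedback laws that select an equilibrium~\cite{ho}. When the agents' costs are private, the planner has two tasks. It must hold the agents near a desired profile, and it must move them away from that profile often enough to identify their types. This paper determines how much of the first task has to be given up for the second.

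Ratliff and Fiez~\cite{rf} learn types from repeated responses under persistent excitation. Vasileiou, Zhang and Zhang~\cite{raid} dispense with that hypothesis in their Regret-Minimizing Adaptive Incentive Design (RAID) problem. For decoupled polynomial costs, they alternate Gaussian probing with incentives computed from a least-squares estimate. They obtain regret $O(t^\gamma\log t)$ and squared error $O(t^{-\gamma})$ almost surely, for $\gamma\in[\frac23,1)$ \cite[Theorem~3]{raid}. Their later paper covers coupled games and $\gamma\in[\frac12,1)$ \cite[Theorem~2]{raid2}, which is the strongest result we know for this model. Dynamic games are treated in~\cite{lq}. A separate line of work steers agents by feeding back their responses, without estimating types~\cite{li,social}. In statistics, Lai and Robbins~\cite{lr} obtain logarithmic cumulative squared error in stochastic approximation, and the conflict between cost and estimation accuracy is studied in~\cite{pronzato,bombois,sw}.

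The barrier at $\gamma=\frac12$ in~\cite{raid2} arises because the estimation error enters the incentive in every exploitation round. We instead assign a separate feedback regulator to each profile that the planner wishes to induce. Each regulator has bounded total error, so almost all of the regret goes to probes that the planner has chosen. There are three contributions.

First, Algorithm~\ref{alg} follows a prescribed regret budget $B(t)\to\infty$, however slowly it grows, with squared error $O(\log\log B(t)/B(t))$ (Theorem~\ref{thm:main}). This holds in the models of both~\cite{raid} and~\cite{raid2}. In particular, error $O(t^{-\gamma})$ costs regret $O(t^\gamma\log\log t)$ for every $\gamma\in(0,1)$, and strong consistency is compatible with sublogarithmic regret.

Second, we find the exact constant in this trade-off among policies whose recorded data points are chosen independently of the noise (Theorem~\ref{thm:converse}). This class contains the measurement-noise algorithms of~\cite{raid,raid2}. We compute the constant in closed form for a family of problems that includes the example of~\cite{raid}.

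Third, we examine unrestricted policies. In the model of~\cite{raid}, they can achieve bounded regret and squared error $O(t^{-1}\log\log t)$ at once (Theorem~\ref{thm:dec}). In the coupled model of~\cite{raid2} with Gaussian noise, the trade-off cannot be avoided (Theorem~\ref{thm:coup}).

\medskip
\noindent\textbf{Notations.} We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean and operator norms. For positive sequences, $f\sim g$ means $f/g\to1$. Constants in $O(\cdot)$ may depend on the problem and the policy and, in almost-sure (a.s.) statements, on the sample path.

\section{Problem Formulation}

Agent $i\in[n]$ chooses $x_i$ in a compact interval $\X_i$ to minimize $\ell_i(x)+p_ix_i$, where $p\in\R^n$ is the planner's incentive. Let $\X=\prod_i\X_i$. The marginal nominal costs are
\[
G_i(x)=\frac{\partial\ell_i}{\partial x_i}(x)=\theta_i^{*\top}\phi_i(x),
\]
with an unknown type $\theta_i^*\in\R^d$, $d\ge2$. The known maps $\phi_i:\X\to\R^d$ are $L$-Lipschitz and have linearly independent components. Two cases are of particular interest:
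\begin{itemize}
\item the \emph{decoupled model} of~\cite{raid}, where $\phi_i(x)=(1,2x_i,\dots,dx_i^{d-1})^\top$;
\item the \emph{coupled model} of~\cite{raid2}, where every $\phi_i$ is the vector $\phi$ of all monomials in $x_1,\dots,x_n$ up to a fixed positive degree.
\end{itemize}

\begin{assumption}\label{a1}
The desired profile $x_\des$ lies in $\interior\X$.
\end{assumption}

\begin{assumption}\label{a2}
There are $m>0$ and a diagonal matrix $H\succ0$, both unknown to the planner, such that $(G(x)-G(y))^\top H(x-y)\ge m\|x-y\|^2$ for all $x,y\in\X$.
\end{assumption}

Assumption~\ref{a2} follows from Assumption~2 of either~\cite{raid} or~\cite{raid2}. It gives a unique Nash equilibrium $x=x^*(p)$ for each $p$~\cite{rosen}, characterized by
\begin{equation}\label{eq:vi}
(G_i(x)+p_i)(x_i-y_i)\le0\qquad\text{for all } y_i\in\X_i,\ i\in[n].
\end{equation}
In particular, $p_i=-G_i(x)$ whenever $x_i\in\interior\X_i$. The following inequality holds for boundary responses as well.

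\begin{lemma}\label{lem:resp}
For $y\in\X$, $p\in\R^n$ and $x=x^*(p)$, we have $(p+G(y))^\top H(x-y)\le-m\|x-y\|^2$.
\end{lemma}
\begin{proof}
Multiplying \eqref{eq:vi} by $H_{ii}$ and summing gives $(G(x)+p)^\top H(x-y)\le0$. Now subtract the inequality of Assumption~\ref{a2}.
\end{proof}

In round $t$, a \emph{policy} selects $p(t)$ from the past and private randomness, and observes $x(t)=x^*(p(t))$. It then sets flags $\delta_i(t)\in\{0,1\}$ that say which agents are \emph{recorded}, with $\delta_i(t)=0$ unless $x_i(t)\in\interior\X_i$. Finally, the estimator receives the reading $\hat p(t)=p(t)+e(t)$.

\begin{assumption}\label{a3}
For each $i$, the variables $e_i(t)$ are i.i.d.\ with mean zero, variance $\sigma_i^2>0$ and a finite moment of some order $a>2$. The vector $e(t)$ is independent of everything that precedes the reading of round $t$.
\end{assumption}

We may take $a\le3$. With $\hat\theta_i(t)$ the least-squares estimate defined in \eqref{eq:rls} below, the regret and the squared estimation error are
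\[
R_t=\sum_{\tau\le t}\|x(\tau)-x_\des\|^2,\qquad \Err_t=\max_{i\in[n]}\|\hat\theta_i(t)-\theta_i^*\|^2 .
\]

\begin{remark}\label{rem:info}
As in~\cite{raid,raid2}, responses are observed exactly, and types are estimated by a separate entity that has only noisy readings of the incentives. From exact incentives one could recover the types by interpolation. We therefore hold the estimator of those papers fixed, and all optimality statements concern the choice of policy.
\end{remark}

A \emph{budget} is a nondecreasing sequence $B(t)\ge1$ with $B(t)\to\infty$ and $B(t+1)-B(t)\to0$.

\begin{problem}[RAID with a regret budget]
Given a budget $B$, find a policy that uses no prior knowledge of the types and satisfies $R_t\sim B(t)$. For every initial estimate, $\Err_t$ should tend to zero a.s., as fast as possible.
\end{problem}

\section{Type Estimation at the Iterated-Logarithm Rate}

Let $\xi_i(t)=\delta_i(t)\phi_i(x(t))$ be the recorded regressor. From arbitrary $\hat\theta_i(0)$ and $V_i(0)\succ0$, recursive least squares computes
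\begin{equation}\label{eq:rls}
\begin{aligned}
V_i(t)&=V_i(t-1)+\xi_i(t)\xi_i(t)^\top,\\
\hat\theta_i(t)&=\hat\theta_i(t-1)-V_i(t)^{-1}\xi_i(t)\big(\hat p_i(t)+\xi_i(t)^\top\hat\theta_i(t-1)\big).
\end{aligned}
\end{equation}
In recorded rounds $\hat p_i(t)=-\theta_i^{*\top}\xi_i(t)+e_i(t)$. Hence the error $\tilde\theta_i=\theta_i^*-\hat\theta_i$ satisfies
\begin{equation}\label{eq:err}
V_i(t)\tilde\theta_i(t)=V_i(0)\tilde\theta_i(0)+\sum_{\tau\le t}\xi_i(\tau)e_i(\tau).
\end{equation}
Write $\lambda_i(t)=\lambda_{\min}(V_i(t))$ and $N_i(t)=\sum_{\tau\le t}\delta_i(\tau)$.

\subsection{Convergence Rate of the Estimator}

The bound $O(\log t/\lambda_i(t))$, which~\cite{raid,raid2} derive from Lai and Wei~\cite{lw}, is vacuous when information grows more slowly than $\log t$. For nonrandom regressors it can be replaced by a law of the iterated logarithm. Such laws are classical~\cite{lwlil}; we prove the form that we need.

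\begin{theorem}\label{thm:lil}
Let Assumption~\ref{a3} hold. Suppose that $\{\xi_i(t)\}_t$ is nonrandom, $\lambda_i(t)\to\infty$, and $N_i(t)=\lambda_i(t)^{1+o(1)}$. Then
\[
\limsup_{t\to\infty}\frac{\lambda_i(t)\|\tilde\theta_i(t)\|^2}{2\log\log\lambda_i(t)}\le\sigma_i^2\quad\text{a.s.}
\]
\end{theorem}
\begin{proof}See Section~\ref{sec:proofs}.\end{proof}

\subsection{Excitation under Regulated Incentives}

The \emph{regulator} for a target $y\in\interior\X$ has a state $(q,s)\in\R^n\times\R$, initially $(0,1)$. When called, it issues $p=q$, observes $x=x^*(p)$, and updates in turn
\begin{equation}\label{eq:reg}
s\leftarrow s+\|x-y\|^2,\qquad q\leftarrow q+(x-y)/\sqrt s .
\end{equation}
This is the classical price adjustment rule, and a discrete form of the social-gradient flow of~\cite{social} for the objective $\frac12\|x-y\|^2$. The step size is of the AdaGrad type that Lin et al.~\cite{lin} use for cocoercive games.

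\begin{lemma}\label{lem:reg}
Under Assumption~\ref{a2}, there is $K<\infty$ such that, for every target $y$, the regulator's incentives have norm at most $K$ and its responses $x^1,x^2,\dots$ satisfy $\sum_j\|x^j-y\|^2\le K$.
\end{lemma}
\begin{proof}
Let $(q_j,s_j)$ be the state after $j$ calls, and put $U_j=(q_j+G(y))^\top H(q_j+G(y))$. By Lemma~\ref{lem:resp},
\[
U_j\le U_{j-1}-2m\frac{s_j-s_{j-1}}{\sqrt{s_j}}+\|H\|\frac{s_j-s_{j-1}}{s_j}.
\]
Summing gives $U_j+2m(\sqrt{s_j}-1)\le U_0+\|H\|\log s_j$. Since $U_0\le\|H\|\max_\X\|G\|^2$, this bounds $s_j$, and then $U_j$, uniformly in $j$ and $y$.
\end{proof}

The planner can thus choose where to probe. A \emph{block} $W$ is a finite list of points of $\interior\X$, with repetitions allowed, and $|W|$ is its length. Its cost, its information matrices and its price per unit of information are
\[
C(W)=\sum_{y\in W}\|y-x_\des\|^2,\qquad
M_i(W)=\sum_{y\in W}\phi_i(y)\phi_i(y)^\top,\qquad
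\kappa(W)=\max_{i}\frac{\sigma_i^2\,C(W)}{\lambda_{\min}(M_i(W))},
\]
where $\kappa(W)=\infty$ if some $M_i(W)$ is singular. Define
\[
\kappa^*=\inf_W\kappa(W).
\]
This is an $E$-optimal design problem~\cite{ps,heiligers}, normalized by regret instead of sample size. Linear independence of the components of $\phi_i$ gives $\kappa^*<\infty$. A unit vector $v\perp\phi_i(x_\des)$ has $v^\top M_i(W)v\le L^2C(W)$. Thus $\kappa^*>0$, and $C(W)>0$ whenever $\kappa(W)<\infty$. By continuity,
\begin{equation}\label{eq:price}
C(W)\ge\kappa^*\min_i\sigma_i^{-2}\lambda_{\min}(M_i(W))
\end{equation}
for every finite list $W$ in $\X$, including lists with boundary points.

\section{An Algorithm for Adaptive Incentive Design on a Regret Budget}

Fix a budget $B$ and blocks $W_1,W_2,\dots$ whose prices $\kappa(W_k)$ are finite and converge to a finite limit $\kappa$. A constant sequence is allowed and requires no knowledge of the noise. A sequence with $\kappa=\kappa^*$ can be chosen from $\X$, $x_\des$, the maps $\phi_i$ and the ratios $\sigma_i/\sigma_j$.

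Efficient blocks may be long and may approach $\partial\X$, so we introduce them slowly. Put
\[
D_k=\sum_{j\le k}\Big(\frac{|W_j|}{C(W_j)}+\sum_{y\in W_j}\big(1+\dist(y,\partial\X)^{-2}\big)\Big),\qquad
b(t)=\sup_{\tau\ge t}\big(B(\tau+1)-B(\tau)\big).
\]
Let $k(t)$ be the largest $k$ with $D_k\le\min\{\log B(t),1/b(t)\}$, or $1$ if there is none. Then $k(t)$ is nondecreasing and tends to infinity.

\begin{algorithm}[ht]
\caption{Adaptive incentive design on a regret budget}\label{alg}
Set $Q\gets0$. Keep one regulator for each target, and retain its state between calls\;
\For{$t=1,2,\dots$}{
\If{no block is in progress and $Q<B(t)$}{start the block $W_{k(t)}$ and set $Q\gets Q+C(W_{k(t)})$\;}
\eIf{a block is in progress}{let $y(t)$ be its next entry (\emph{probing round})\;}{let $y(t)=x_\des$\;}
Call the regulator \eqref{eq:reg} for $y(t)$, which issues $p(t)$ and observes $x(t)$\;
Record all agents if this is a probing round and $x(t)\in\interior\X$, and none otherwise\;
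Update the estimates by \eqref{eq:rls}\;
}
\end{algorithm}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a1}--\ref{a3} hold. For every budget $B$, Algorithm~\ref{alg} issues bounded incentives, and its regret is nonrandom and satisfies
\[
R_t=B(t)+O\big(\sqrt{B(t)\log B(t)}\big).
\]
For every initial estimate,
\[
\kappa^*\le\limsup_{t\to\infty}\frac{R_t\,\Err_t}{2\log\log R_t}\le\kappa\quad\text{a.s.}
\]
In particular, the upper limit equals $\kappa^*$ when the blocks form a minimizing sequence.
\end{theorem}
\begin{proof}See Section~\ref{sec:proofs}.\end{proof}

At the regret $B(t)\sim t^\gamma\log t$ of~\cite{raid,raid2}, the error is $O(t^{-\gamma}\log\log t/\log t)$. Theorem~\ref{thm:main} therefore improves the earlier bounds for each admissible $\gamma$, in addition to removing the lower limit on the regret.

\begin{remark}
The regret in~\cite{raid2} sums squared gaps of a Lipschitz social cost of actions and payments. There, payments differ from their targets by $p_i(x_i-x_{i,\des})$. Since our incentives are bounded, that regret is also $O(B(t))$.
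\end{remark}

Call a policy \emph{exogenous} if the family $\{\xi_i(t)\}_{i,t}$ is independent of the noise. Unrecorded rounds may depend on the noise in any way. Algorithm~\ref{alg} is exogenous. So are the measurement-noise algorithms of~\cite{raid,raid2}, which record only their Gaussian probes and switch according to $V_i(t)$.

\begin{theorem}\label{thm:converse}
Let Assumptions~\ref{a1}--\ref{a3} hold. Every exogenous policy with $\min_i\lambda_i(t)\to\infty$ a.s.\ satisfies
\[
R_t\to\infty\qquad\text{and}\qquad\limsup_{t\to\infty}\frac{R_t\,\Err_t}{2\log\log R_t}\ge\kappa^*\quad\text{a.s.}
\]
\end{theorem}
\begin{proof}See Section~\ref{sec:proofs}.\end{proof}

The condition on $\lambda_i$ is necessary for the recorded data to give consistency from every initial estimate. Indeed, by \eqref{eq:err}, changing $\hat\theta_i(0)$ by $v$ changes $\hat\theta_i(t)$ by $V_i(t)^{-1}V_i(0)v$. Whether exogeneity matters depends on the model, as the next two theorems show.

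\begin{theorem}\label{thm:dec}
Consider the decoupled model under Assumptions~\ref{a1}--\ref{a3}. There is a policy, using no prior knowledge of the types or the noise law, such that for every initial estimate
\[
\sup_tR_t<\infty\qquad\text{and}\qquad\Err_t=O\Big(\frac{\log\log t}{t}\Big)\quad\text{a.s.}
\]
Under any policy, $\limsup_t t\Err_t/\log\log t>0$ a.s.\ on the event that some agent is recorded infinitely often.
\end{theorem}

\begin{theorem}\label{thm:coup}
Consider the coupled model under Assumptions~\ref{a1}--\ref{a3}, with $n\ge2$ and $e(t)\sim\mathcal N(0,\sigma^2I)$. Let all agents be recorded in the same rounds, as in~\cite{raid2}. For every initial estimate outside a proper affine subspace, every policy (even one that knows the types), and every $\gamma\in(0,1)$, the following hold a.s.:
\begin{enumerate}
\item[(i)] if $\sup_tR_t<\infty$, then $\Err_t$ does not tend to zero;
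\item[(ii)] if $R_t=O(t^\gamma)$, then $\limsup_t t^\gamma\Err_t>0$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proofs]See Section~\ref{sec:proofs}.\end{proof}

The policy of Theorem~\ref{thm:dec} makes full use of the information described in Remark~\ref{rem:info}. The planner interpolates the types from its own exact incentives. It then uses shrinking probes to cancel the noise accumulated by the estimator, which converges although $\lambda_i(t)$ stays bounded. Algorithm~\ref{alg} does no such interpolation. The cancellation works because a scalar random walk keeps crossing zero. In the coupled model each probe perturbs at least two estimates at once, and planar Brownian motion does not hit points.

\section{Examples}

In the decoupled model, $\kappa^*$ can often be computed. For a polynomial $r$ of degree at most $d-2$, define $v_i[r]\in\R^d$ by
\[
v_i[r]^\top\phi_i(x)=(x_i-x_{i,\des})\,r(x_i).
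\]
Let $T_i$ be the Chebyshev polynomial of degree $d-2$, transferred affinely to $\X_i$, so that $\max_{\X_i}|T_i|=1$. The next result adapts the link between Chebyshev polynomials and $E$-optimality found in~\cite{ps,heiligers}.

\begin{proposition}\label{prop}
In the decoupled model, suppose that $d\le3$ or that $0\notin\interior\X_i$ for all $i$. Then
\[
\kappa^*=\sum_{i\in[n]}\sigma_i^2\max\big\{\|v_i[1]\|^2,\|v_i[T_i]\|^2\big\}.
\]
\end{proposition}
\begin{proof}See Section~\ref{sec:proofs}.\end{proof}

The example simulated in~\cite{raid} has $n=d=3$, $\X_i=[-1,1]$, $x_{i,\des}=\frac12$ and $\sigma_i^2=0.1$. Here $v_i[1]=(-\frac12,\frac12,0)^\top$ and $v_i[T_i]=(0,-\frac14,\frac13)^\top$, so $\kappa^*=0.15$ for all admissible types. The table lists the resulting almost-sure guarantees. In the rows for Theorem~\ref{thm:main}, the ratio of $\Err_t$ to the stated expression has upper limit exactly one.

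\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Result & Regret & Squared error\\\hline
\cite{raid}, $\gamma=2/3$ & $O(t^{2/3}\log t)$ & $O(t^{-2/3})$\\
\cite{raid2}, $\gamma=1/2$ & $O(t^{1/2}\log t)$ & $O(t^{-1/2})$\\
Theorem~\ref{thm:main} & $\sim t^{2/3}\log\log t$ & $0.3\,t^{-2/3}$\\
Theorem~\ref{thm:main} & $\sim t^{1/10}$ & $0.3\,t^{-1/10}\log\log t$\\
Theorem~\ref{thm:main} & $\sim\sqrt{\log t}$ & $0.3\,\log\log\log t/\sqrt{\log t}$\\
Theorem~\ref{thm:dec} & $O(1)$ & $O(t^{-1}\log\log t)$\\\hline
\end{tabular}
\end{center}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:lil}}

\begin{proof}
Drop $i$, and index all quantities by the number $N$ of recorded rounds. Let $\bar e_s$ be $e_s\mathbf 1\{|e_s|\le s^{1/a}\}$ minus its mean, and put $S_N=\sum_{s\le N}\xi_s\bar e_s$. Almost surely only finitely many truncations take effect, and the subtracted means are $O(s^{1/a-1})$. Thus \eqref{eq:err} gives $V_N\tilde\theta_N=S_N+O(N^{1/a})$. Since $\lambda_N=N^{1+o(1)}$ and $a>2$,
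\begin{equation}\label{eq:trunc}
\sqrt{\lambda_N}\,\|\tilde\theta_N\|\le\|V_N^{1/2}\tilde\theta_N\|\le\|V_N^{-1/2}S_N\|+o(1).
\end{equation}

Fix $\rho>1$ and a finite set $\mathcal U$ of unit vectors such that $\|y\|\le\rho\max_{u\in\mathcal U}u^\top y$ for all $y$. The sets $I_k=\{N:\rho^k\le\det V_N<\rho^{k+1}\}$ are finite. For nonempty $I_k$, let $N_k=\max I_k$. If $N\in I_k$, the eigenvalues of $V_N^{-1/2}V_{N_k}V_N^{-1/2}$ are at least one and have product less than $\rho$. Hence $V_{N_k}\preceq\rho V_N$. Also $k=O(\log N)$, because $\det V_N=O(N^d)$.

For $u\in\mathcal U$, the martingale $u^\top V_{N_k}^{-1/2}S_N$, $N\le N_k$, has independent increments and total variance at most $\sigma^2$. Its increments are bounded by $\epsilon_k=N_k^{1/a-1/2+o(1)}$, and $\epsilon_k\sqrt{\log k}\to0$. By Freedman's inequality~\cite{freedman}, its maximum exceeds $r$ with probability at most $\exp(-r^2/(2\sigma^2+2\epsilon_kr))$. For $r=\rho\sigma\sqrt{2\log k}$ this bound is $k^{-\rho^2+o(1)}$, which is summable. So a.s., for all large $k$ and all $N\in I_k$,
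\[
\|V_N^{-1/2}S_N\|^2\le\rho\|V_{N_k}^{-1/2}S_N\|^2\le2\rho^5\sigma^2\log k\le(2+o(1))\rho^5\sigma^2\log\log\lambda_N .
\]
Insert this in \eqref{eq:trunc} and let $\rho\downarrow1$ along a sequence.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:growth}
Under Assumptions~\ref{a1} and~\ref{a2}, and with $B=B(t)$, Algorithm~\ref{alg} satisfies
\[
R_t=B+O(\sqrt{B\log B}),\qquad\lambda_i(t)\ge(1-o(1))\sigma_i^2B/\kappa,\qquad N_i(t)=O(B\log B).
\]
\end{lemma}
\begin{proof}
For all large $t$, the definition of $k(t)$ gives
\begin{equation}\label{eq:sched}
D_{k(t)}\le\log B(t),\qquad|W_{k(t)}|\,b(t)\le C(W_{k(t)}).
\end{equation}
In particular, each block started by round $t$ has length and cost $O(\log B)$.

\emph{Spending.} Let $Q_t$ be the value of $Q$ after round $t$. The starting rule gives $Q_t\le B+O(\log B)$. Call $\tau$ a decision round if no block is in progress when it begins, and define its deficit as $B(\tau)-Q_{\tau-1}$. If the deficit is nonpositive, the next one is at most $b(1)$. If it is positive, the block $W=W_{k(\tau)}$ is played, and the deficit changes by at most $|W|b(\tau)-C(W)$. By \eqref{eq:sched}, this is nonpositive for large $\tau$. The deficits are therefore bounded above. Moreover, $B(t)-Q_t$ is at most the deficit of the first decision round after $t$. Hence $Q_t=B+O(\log B)$. At most one block is unfinished, so the same estimate holds for the total cost of the completed blocks and for $\sum_{\tau\le t}\|y(\tau)-x_\des\|^2$.

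\emph{Tracking.} At most $1+D_{k(t)}$ regulators are used by round $t$. By Lemma~\ref{lem:reg}, the regulator for $y$ has total squared error at most $K$. It therefore produces at most $K\dist(y,\partial\X)^{-2}$ boundary responses. Let $P_t$ be the set of probing rounds up to $t$. Since $\phi_i$ is bounded and Lipschitz,
\begin{equation}\label{eq:track}
\sum_{\tau\le t}\|x(\tau)-y(\tau)\|^2=O(\log B),\qquad
\sum_{\tau\in P_t}\|\xi_i(\tau)-\phi_i(y(\tau))\|^2=O(\log B).
\end{equation}
The triangle inequality in $\ell^2$ now gives $\sqrt{R_t}=\sqrt B+O(\sqrt{\log B})$, which is the first claim.

\emph{Information.} For any unit vector $v$, summing over the completed blocks gives
\[
\sum_{\tau\in P_t}\big(v^\top\phi_i(y(\tau))\big)^2\ge\sum_{W\text{ completed}}\frac{\sigma_i^2C(W)}{\kappa(W)}=(1+o(1))\frac{\sigma_i^2B}{\kappa}.
\]
The equality holds because each index $k$ is used only finitely often. The second claim follows from \eqref{eq:track} and the triangle inequality, uniformly in $v$. Finally, each block started by round $t$ has $|W|\le D_{k(t)}C(W)$. Thus $N_i(t)\le D_{k(t)}Q_t=O(B\log B)$.
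\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The incentives and flags do not depend on the readings, so the responses and regressors are nonrandom. Lemma~\ref{lem:reg} bounds the incentives, and Lemma~\ref{lem:growth} gives the regret. Since $\lambda_i(t)=O(N_i(t))$, Lemma~\ref{lem:growth} also gives $\log\lambda_i(t)\sim\log N_i(t)\sim\log B(t)$. Theorem~\ref{thm:lil} therefore applies to each agent and yields
\[
\|\tilde\theta_i(t)\|^2\le(2\kappa+o(1))\frac{\log\log B(t)}{B(t)}\quad\text{a.s.}
\]
As $R_t\sim B(t)$, this is the upper bound. The lower bound is a case of Theorem~\ref{thm:converse}, proved next.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}

The least informed agent and direction may change over time, so we use a second-moment argument along a sparse sequence of rounds.

\begin{proof}
Put $\Gamma_i(t)=V_i(t)-V_i(0)$ and $\Lambda_t=\min_i\sigma_i^{-2}\lambda_{\min}(\Gamma_i(t))$. Applying \eqref{eq:price} to the list $x(1),\dots,x(t)$ gives $R_t\ge\kappa^*\Lambda_t\to\infty$. Since $r/\log\log r$ is eventually increasing, it suffices to prove
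\begin{equation}\label{eq:goal}
\limsup_{t\to\infty}\frac{\Lambda_t\Err_t}{2\log\log\Lambda_t}\ge1\quad\text{a.s.}
\end{equation}
By exogeneity, we may condition on the regressors and treat them as nonrandom.

Let $t_k$ be the first round with $\Lambda_t\ge k^{8k}$. The increments of $\Lambda_t$ are bounded, so $\Lambda_{t_k}=k^{8k}+O(1)$ and $\log\log\Lambda_{t_k}\sim\log k$. Let agent $i_k$ attain the minimum in $\Lambda_{t_k}$. Let $u_k$ be a unit eigenvector of $\Gamma_{i_k}(t_k)$ for its least eigenvalue $g_k=\sigma_{i_k}^2\Lambda_{t_k}$. The variable
\[
X_k=\frac1{\sigma_{i_k}\sqrt{g_k}}\sum_{\tau\le t_k}u_k^\top\xi_{i_k}(\tau)\,e_{i_k}(\tau)
\]
has mean zero and variance one. Multiplying \eqref{eq:err} by $u_k^\top$ gives $\sigma_{i_k}\sqrt{g_k}|X_k|\le(g_k+O(1))\sqrt{\Err_{t_k}}+O(1)$. Therefore
\begin{equation}\label{eq:X}
\sqrt{\Lambda_{t_k}\Err_{t_k}}\ge(1-o(1))|X_k|-o(1).
\end{equation}

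For a large integer $l$, choose a set $J$ of at least $l/n$ indices in $(l,2l]$ that share the same agent $i_k=i$. For $j<k$ in $J$,
\[
|\E X_jX_k|=\frac{|u_j^\top\Gamma_i(t_j)u_k|}{\sqrt{g_jg_k}}\le\sqrt{g_j/g_k}=O(l^{-4}).
\]
Write $(X_j,X_k)=\sum_\tau w_\tau e_i(\tau)$ with $w_\tau\in\R^2$. Then $\sum_\tau\|w_\tau\|^2=O(1)$ and $\max_\tau\|w_\tau\|=O(g_j^{-1/2})$. Hence $\sum_\tau\|w_\tau\|^a=O(g_j^{1-a/2})=O(l^{-4})$.

Fix $\beta\in(0,1)$ and put $r=\sqrt{2\beta\log l}$. Let $\psi$ be a translate of a fixed smooth function, with $\mathbf 1_{[r+1,\infty)}\le\psi\le\mathbf 1_{[r,\infty)}$. Its mean $\pi$ under the standard normal law is at least $l^{-\beta-o(1)}$. Following Lindeberg, replace the $e_i(\tau)$ one at a time by centered Gaussians of the same variance. The second-order Taylor remainder of $\psi(x)\psi(x')$ for an increment $h$ is $O(\min\{\|h\|^2,\|h\|^3\})=O(\|h\|^a)$. So the replacement changes the expectation of this function by $O(l^{-4})$, and the same holds for $\psi(x)$. Since $\psi$ is bounded and Lipschitz, setting the correlation of the Gaussian pair to zero costs another $O(l^{-4})$. Thus
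\[
\E\psi(X_k)=\pi+O(l^{-4}),\qquad\E\psi(X_j)\psi(X_k)=\pi^2+O(l^{-4}).
\]
The sum $\Xi_l=\sum_{k\in J}\psi(X_k)$ consequently satisfies $\E\Xi_l\to\infty$ and $\operatorname{Var}\Xi_l\le\E\Xi_l+O(l^{-2})$. By Chebyshev's inequality, $\mathbb P(\Xi_l>0)\to1$. Hence a.s.\ $\Xi_l>0$ for infinitely many $l$, and so $\limsup_kX_k^2/(2\log k)\ge\beta$. Letting $\beta\uparrow1$ and using \eqref{eq:X} proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dec}}

We use the following first-passage estimate~\cite{kozlov,pp}. If $S_N$ is a random walk from zero with i.i.d.\ centered steps of finite positive variance, then there is $c<\infty$ such that
\begin{equation}\label{eq:passage}
\mathbb P\Big(\min_{s\le N}S_s\ge-h\Big)\le\frac{c(1+h)}{\sqrt N}\qquad\text{for all }h\ge0,\ N\ge1 .
\end{equation}

\begin{proof}
The agents do not interact, so we treat each separately and drop $i$. Every interior response is recorded.

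\emph{The policy.} Choose $d$ disjoint open subintervals of the action interval. For each in turn, run a regulator aimed at its midpoint until a response falls inside it. By Lemma~\ref{lem:reg}, this ends at a finite round $t_0$. The $d$ resulting equations $p=-\theta^{*\top}\phi(x)$ form a nonsingular Vandermonde system. From then on the planner knows $\theta^*$, so it can induce any interior response and compute $V(t)\tilde\theta(t)$.

Put $z=x-x_\des$ and $f(z)=(z,\dots,z^{d-1})^\top$. After a fixed invertible linear change of parameter, $\phi(x)=(1,f(z)^\top)^\top$. Split $V(t)\tilde\theta(t)$ into its first entry $Z(t)$ and the remaining vector $Y(t)$. By \eqref{eq:err}, a recorded round adds $e(t)$ to $Z$ and $f(z(t))e(t)$ to $Y$.

Fix distinct nonzero $u_1,\dots,u_{d-1}$ such that each $x_\des+u_j$ is interior. Let $F_k$ be the invertible matrix with columns $f(2^{-k}u_j)$. Then $\|F_k\|=O(2^{-k})$, and $F_{k+1}^{-1}F_k$ does not depend on $k$. In stage $k=1,2,\dots$, use the coordinates $\eta=F_k^{-1}Y$. Inducing $z=2^{-k}u_j$ adds $e(t)$ to $\eta_j$ and leaves the other coordinates unchanged. The stage consists of $d-1$ runs. Run $j$ induces $z=2^{-k}u_j$ until $\eta_j$ has the strictly opposite sign from its starting value, where a starting value of zero counts as positive.

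\emph{Length of the stages.} Every run ends a.s., by \eqref{eq:passage}. Let $t_k$ be the last round of stage $k$. The moment assumption gives $\max_{\tau\le t}|e(\tau)|=O(t^{1/a})$ a.s. When run $j$ ends, $|\eta_j|$ is at most the size of its last step. Hence every run of stage $k+1$ starts at a distance $h=O(t_k^{1/a})$ from zero. By \eqref{eq:passage}, applied to $\pm e$, the conditional probability that it lasts more than $k^4(1+h)^2$ rounds is $O(k^{-2})$. The Borel--Cantelli lemma gives
\[
t_{k+1}-t_k=O(k^4t_k^{2/a})\quad\text{a.s.}
\]
With $\epsilon=1-2/a\in(0,1)$, concavity yields $t_{k+1}^\epsilon-t_k^\epsilon=O(k^4)$. Therefore $t_k=O(k^{5/\epsilon})$.

\emph{Regret and error.} During stage $k$, we have $|z(t)|=O(2^{-k})$ and $\|Y(t)\|=O(2^{-k}t_k^{1+1/a})$. Since $t_k$ grows polynomially, $\sum_t|z(t)|<\infty$ and $t\|Y(t)\|\to0$. In particular, the regret is bounded. Writing $\tilde\theta(t)=(\alpha_t,\beta_t^\top)^\top$, we have
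\[
\begin{pmatrix}t+O(1)&c_t^\top\\c_t&U_t\end{pmatrix}
\begin{pmatrix}\alpha_t\\\beta_t\end{pmatrix}=
\begin{pmatrix}Z(t)\\Y(t)\end{pmatrix},
\]
where $c_t$ is bounded and $U_t\succeq U_0\succ0$. The second row gives $\beta_t=U_t^{-1}(Y(t)-c_t\alpha_t)$. The first row then gives $(t+O(1))\alpha_t=Z(t)+o(1)$. By the Hartman--Wintner law of the iterated logarithm, $Z(t)=O(\sqrt{t\log\log t})$. So both $\alpha_t$ and $\beta_t$ are $O(\sqrt{\log\log t/t})$.

\emph{Optimality.} Under any policy the flag precedes the reading, so the recorded noises form an initial segment of an i.i.d.\ sequence. The first entry of $V(t)\tilde\theta(t)$ is their sum plus a constant, and $\|V(t)\|=O(1+N(t))$. If $N(t)\to\infty$, the Hartman--Wintner law gives $\|\tilde\theta(t)\|^2\ge c\log\log N(t)/N(t)$ infinitely often, for some $c>0$. The claim follows from $N(t)\le t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:coup}}

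\begin{proof}
Write $\delta(t)$ and $N(t)$ for the common flag and count. Define $v_j$ by $v_j^\top\phi(x)=x_j-x_{j,\des}$, and consider the event
\[
\mathcal A=\Big\{\sum_t\delta(t)\|x(t)-x_\des\|^2<\infty\Big\}.
\]
Step~1 proves (i), and also (ii) on $\mathcal A$. Step~2 proves (ii) off $\mathcal A$.

\emph{Step 1: a.s.\ on $\mathcal A$, $\Err_t$ does not tend to zero.}
Put $z(t)=x_1(t)-x_{1,\des}$ and $Y_i(t)=v_1^\top V_i(t)\tilde\theta_i(t)$ for $i=1,2$. The excluded initial estimates are those with $Y(0)=0$. By \eqref{eq:err}, the increment of $Y=(Y_1,Y_2)$ is $\delta(t)z(t)(e_1(t),e_2(t))$, and the scalar factor is fixed before the reading. Interpolate the noise by independent Brownian bridges. This embeds $Y$ in a conformal local martingale. On an enlarged space, $Y(t)$ is therefore a planar Brownian motion from $Y(0)\ne0$, evaluated at time $\sigma^2\sum_{\tau\le t}\delta(\tau)z(\tau)^2$. Such a motion a.s.\ never hits the origin; see~\cite[Ch.~V, \S2]{ry} for both facts. On $\mathcal A$ the clock converges, so $Y(t)$ has a nonzero limit.

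Suppose that $\mathcal A$ holds and $\Err_t\to0$. Put $\mu_i(t)=\phi(x_\des)^\top\tilde\theta_i(t)$, so that
\[
\phi(x(\tau))^\top\tilde\theta_i(t)=\mu_i(t)+O\big(\|x(\tau)-x_\des\|\sqrt{\Err_t}\big).
\]
Substitute this in the definition of $Y_i$ and in the row of \eqref{eq:err} for the constant monomial. Using the Cauchy--Schwarz inequality, we obtain
\[
Y_i(t)=\mu_i(t)\,O\big(\sqrt{N(t)}\big)+o(1),\qquad
N(t)\mu_i(t)=\sum_{\tau\le t}\delta(\tau)e_i(\tau)+O\big(1+\sqrt{N(t)\Err_t}\big).
\]
If $N(t)$ is bounded, then $Y_i(t)\to0$. Otherwise the Gaussian random walk $\sum_\tau\delta(\tau)e_i(\tau)$ returns to $[-1,1]$ infinitely often. Along those rounds $\mu_i(t)=o(N(t)^{-1/2})$, so $Y_i(t)\to0$ along them. In both cases the limit of $Y_i$ is zero for $i=1,2$, a contradiction.

\emph{Step 2: a.s.\ off $\mathcal A$, the bounds $R_t=O(t^\gamma)$ and $\Err_t=o(t^{-\gamma})$ are incompatible.}
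Consider agent~1, drop its index, and write time as a subscript. Put $g_t=V_t^{-1}\xi_t$, $h_t=\xi_t^\top g_t$ and $\pi_t=\xi_t^\top\tilde\theta_{t-1}$. Then
\begin{equation}\label{eq:gain}
\tilde\theta_t=\tilde\theta_{t-1}+g_t(e_t-\pi_t),\qquad V_{t-1}^{-1}-V_t^{-1}=\frac{g_tg_t^\top}{1-h_t}.
\end{equation}
Here $1-h_t=(1+\xi_t^\top V_{t-1}^{-1}\xi_t)^{-1}=\det V_{t-1}/\det V_t$. It follows that $1-h_t$ is bounded away from zero and that $\sum_{t\le T}h_t=O(\log T)$.

We use the martingale strong law in the following form. If $c_t$ is fixed before the reading of round $t$, and $\varepsilon_t$ is $e_t$ or $e_t^2-\sigma^2$, then
\begin{equation}\label{eq:slln}
\sum_{t\le T}c_t\varepsilon_t=o\Big(\sum_{t\le T}c_t^2\Big)+O(1)\quad\text{a.s.}
\end{equation}
As in~\cite{lw}, the nonnegative quantity $\tilde\theta_t^\top V_t\tilde\theta_t$ has increments $-(1-h_t)\pi_t^2+2(1-h_t)\pi_te_t+h_te_t^2$. Summing and applying \eqref{eq:slln} gives
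\begin{equation}\label{eq:pred}
\sum_{t\le T}\pi_t^2=O(\log T)\quad\text{a.s.}
\end{equation}
Now suppose that $\mathcal A$ fails, $R_t=O(t^\gamma)$ and $\Err_t=o(t^{-\gamma})$. We derive conflicting bounds on the gains $g_t$.

For some $j$, the quantity $v_j^\top V_tv_j$ tends to infinity, and it is $O(t^\gamma)$. Let $\Pi=\lim_tV_t^{-1}$. From $\Pi\preceq V_t^{-1}$ we get $\Pi V_t\Pi\preceq\Pi$, so $v_j$ is not in the range of $\Pi$. Choose a unit vector $u\in\ker\Pi$ with $u^\top v_j\ne0$. By \eqref{eq:gain} and the Cauchy--Schwarz inequality, there are $c,c'>0$ such that
\begin{equation}\label{eq:tail}
\sum_{\tau>t}\|g_\tau\|^2\ge c\,u^\top V_t^{-1}u\ge c\,\frac{(u^\top v_j)^2}{v_j^\top V_tv_j}\ge c't^{-\gamma}.
\end{equation}

Next put $\alpha_t=t^\gamma\|g_t\|^2$ and $A_T=\sum_{t\le T}\alpha_t$. We have $\pi_t\to0$ and, by \eqref{eq:gain}, $\alpha_t(e_t-\pi_t)^2\to0$. If $\alpha_t\ge1$ infinitely often, then $|e_t|\ge1$ in infinitely many of those rounds, by the conditional Borel--Cantelli lemma. This is impossible, so $\alpha_t$ is bounded.

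We claim that $A_T=o(\log T)$, and may assume $A_T\to\infty$. Put $c_t=t^\gamma\tilde\theta_{t-1}^\top g_t$. Then $c_t^2\le t^\gamma\Err_{t-1}\alpha_t$, so $\sum_{t\le T}c_t^2=o(A_T)$. By \eqref{eq:gain} and summation by parts,
\[
\sum_{t\le T}\alpha_t(e_t-\pi_t)^2+2\sum_{t\le T}c_t(e_t-\pi_t)
=\sum_{t\le T}t^\gamma\big(\|\tilde\theta_t\|^2-\|\tilde\theta_{t-1}\|^2\big)\le T^\gamma\|\tilde\theta_T\|^2=o(1).
\]
Since $(e_t-\pi_t)^2\ge e_t^2/2-\pi_t^2$, \eqref{eq:slln} shows that the first sum is at least $(\sigma^2/2-o(1))A_T$. By \eqref{eq:slln}, \eqref{eq:pred} and the Cauchy--Schwarz inequality, the second is $o(A_T)+o(\sqrt{A_T\log T})$. This proves the claim.

Splitting into dyadic ranges now gives $T^\gamma\sum_{\tau>T}\|g_\tau\|^2\le\sum_{k\ge0}2^{-k\gamma}A_{2^{k+1}T}=o(\log T)$. Consequently
\[
\sum_{t\le T}t^{\gamma-1}\sum_{\tau>t}\|g_\tau\|^2\le\frac1\gamma\Big(A_T+T^\gamma\sum_{\tau>T}\|g_\tau\|^2\Big)=o(\log T).
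\]
By \eqref{eq:tail}, the left side is at least $c'\log T$, a contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}

\begin{proof}
Let $\kappa_i$ be the value of $\kappa^*$ for agent $i$ alone, with unit noise variance. Every block satisfies $C(W)\ge\sum_i\kappa_i\lambda_{\min}(M_i(W))$, so $\kappa^*\ge\sum_i\sigma_i^2\kappa_i$. Conversely, take a nearly optimal list for each agent, holding the others at their desired actions. Concatenate copies of these lists, with multiplicities that nearly equalize their values of $\lambda_{\min}(M_i)/\sigma_i^2$. This shows $\kappa^*=\sum_i\sigma_i^2\kappa_i$.

Fix $i$, and drop it from $v_i$, $T_i$, $M_i$ and $x_{i,\des}$. If $|r|\le1$ on $\X_i$, then $v[r]^\top M(W)v[r]\le C(W)$. Hence $\kappa_i\ge\|v[r]\|^2$ for $r=1$ and for $r=T$.

Let $y_1,\dots,y_{d-1}$ be the extremal points of $T$ (any single point if $d=2$), with Lagrange polynomials $L_j$. For $r\in\{1,T\}$ put $w_j=r(y_j)v[L_j]$, so that $\sum_jw_j=v[r]$. We can choose $r$ so that all $w_j^\top w_l$ are nonnegative. This is trivial for $d=2$. For $d=3$, the two choices give opposite signs of $w_1^\top w_2$. If $0\notin\interior\X_i$, take $r=T$. The polynomials $T(y_j)(x-x_\des)L_j(x)$ then have leading coefficients of one sign, and all their roots lie weakly on one side of zero. So the $w_j$ lie in a common closed orthant.

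Put $\pi_j=w_j^\top v[r]>0$. Suppose first that the $y_j$ are interior and differ from $x_\des$. Give $y_j$ the weight $\pi_j/(y_j-x_\des)^2$, and give $x_\des$ the weight $\omega$. This weighted design costs $\sum_j\pi_j=\|v[r]\|^2$. By Lagrange interpolation, its inverse information matrix tends to $\sum_jw_jw_j^\top/\pi_j$ as $\omega\to\infty$. The nonzero eigenvalues of this limit are those of the stochastic matrix $(w_j^\top w_l/\pi_j)_{j,l}$, so the largest is one.

In general, first move the nodes slightly, keeping $\pi_j$ and the signs $r(y_j)$ fixed. The limit matrix is continuous in the nodes. Finally, approximate the weights by rationals and clear denominators, which leaves the price unchanged. We obtain blocks whose prices tend to $\|v[r]\|^2$.
\end{proof}

\section{Concluding Remarks}

In the measurement-noise model of adaptive incentive design, strong consistency does not require polynomial or even logarithmic regret. Among exogenous policies, the best almost-sure envelope for the squared least-squares error is $2\kappa^*\log\log R_t/R_t$, and it is attained on every budget. Reacting to the noise removes the trade-off for decoupled agents, but not for coupled agents with Gaussian noise.

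Two limitations remain. For unrestricted policies in the coupled model, our bounds at polynomial regret differ by a factor $\log\log t$, and we have no matching lower bound at slower budgets. Also, the regulators rely on noiseless responses, so the results do not cover the endogenous-noise model of~\cite{raid2}.

\end{document}
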